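# The Best Rate of Boosting under Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_2$Boosting builds a predictor by repeatedly adding the base learner that is most correlated with the residual. Its step sizes are free, and they strongly affect its convergence. It has been open how fast the best choice of step sizes converges for targets in the convex hull of the base learners. In particular, it was unknown whether any choice attains the rate $m^{-1/2}$ of methods that refit earlier terms. We show that the best worst-case rate after $m$ steps is $m^{-\alpha^*+o(1)}$, where $\alpha^*$ is given by an explicit extremal problem for positive definite functions and satisfies $0.326\le\alpha^*<0.362$. Hence, no step-size rule attains $m^{-1/2}$. The lower bound holds on one finite design for all real step sizes simultaneously, including long steps, negative steps, and steps chosen with full knowledge of the problem. The upper bound is attained by a fixed, slowly decreasing learning rate, and it improves the best previous exponent of about $0.305$.

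## 1 Introduction

Boosting is a standard way to fit large additive models. For the squared loss, it selects the base learner most correlated with the residual and adds a multiple of it to the model [4, 7]. The same procedure is called matching pursuit in signal processing [15] and a greedy expansion in approximation theory [21]. It is attractive because earlier terms are never refitted or rescaled.

This simplicity may cost accuracy. For a target in the convex hull of the base learners, methods that refit or rescale earlier terms have error $O(m^{-1/2})$ after $m$ steps [5, 9, 18]. Boosting with exact line search has a worst-case exponent of only $0.182\ldots$ [10, 19]. Shrinking the steps raises the guaranteed exponent to about $0.305$ [10, 16]. Nelson and Temlyakov [16] stated the open problem of finding the best possible rate of greedy expansions. However, the lower bounds in [5, 10, 12, 13] are built against one step-size rule, so they do not exclude a better schedule. Such a schedule is plausible, because occasional long steps accelerate gradient descent [1, 8].

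In this paper, we determine the best exponent over all step sizes. We keep the greedy selection and place no restriction on the coefficients. The answer is a constant $\alpha^*$ defined by an extremal problem on the real line.

Our analysis has three parts. First, for every $\alpha>\alpha^*$, we construct a finite design on which every sequence of $m$ steps leaves an error of order at least $m^{-\alpha}$. Thus, even step sizes optimized in hindsight cannot beat $\alpha^*$. Second, a small constant learning rate attains any given exponent below $\alpha^*$. This means that ordinary shrinkage comes arbitrarily close to the best exponent that step sizes can offer. Third, we prove $0.326\le\alpha^*<0.362$. Therefore, attaining $m^{-1/2}$ requires a change to the algorithm other than its step sizes.

Section 2 defines the algorithms and the exponent, and reviews earlier work. Section 3 states the results, and Section 4 concludes. Auxiliary lemmas and all proofs are in the appendices.

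## 2 Methods

### 2.1 Boosting with Arbitrary Step Sizes

A *dictionary* is a set $\mathcal D=-\mathcal D$ of unit vectors, called *atoms*, in a real Hilbert space. Let $A_1(\mathcal D)$ be its closed convex hull. A *greedy run* for a target $f$ is any sequence
$$
r_0=f,\qquad g_k\in\operatorname*{argmax}_{g\in\mathcal D}\langle r_k,g\rangle,\qquad r_{k+1}=r_k-c_kg_k,\qquad c_k\in\mathbb R .
$$
Put $\lambda_k=\langle r_k,g_k\rangle$. When $c_k=\nu_k\lambda_k$, we call $\nu_k$ the *learning rate*. The choice $\nu_k=1$ is matching pursuit, a constant $\nu_k<1$ is boosting with shrinkage, and a constant $c_k$ is forward stagewise regression [6].

In linear regression, the atoms are the standardized columns of $\mathbf X$ and their negatives. Then $f\in A_1(\mathcal D)$ means $f=\mathbf X\beta^*$ with $\|\beta^*\|_1\le1$, and $\|r_m\|^2$ is the mean squared training error.

We study
$$
R_m:=\sup_{\mathcal D\text{ finite}}\ \sup_{f\in A_1(\mathcal D)}\ \inf_{\text{greedy runs}}\|r_m\| .
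$$
The infimum is taken after the problem is fixed. Hence, $R_m$ is a lower bound for every step-size rule and every tie-breaking rule, whether adaptive or randomized.

### 2.2 Profiles and the Critical Exponent

**Definition 1 (Profile).** Let $0<\alpha<1/2$. An *$\alpha$-profile* is an even, positive definite, locally absolutely continuous function $C:\mathbb R\to\mathbb R$ with $C(0)=1$ and
$$
|\alpha C(u)+C'(u)|\le\alpha e^{-u/2}\qquad\text{for almost every }u\in\mathbb R. \tag{1}
$$

By (1), the derivative of $e^{\alpha u}C(u)$ is integrable at $+\infty$. Thus, the *tail* $\tau(C):=\lim_{u\to\infty}e^{\alpha u}C(u)$ exists, and
$$
|\tau(C)-e^{\alpha u}C(u)|\le\frac{2\alpha}{1-2\alpha}\,e^{-(1/2-\alpha)u}. \tag{2}
$$

**Definition 2 (Critical Exponent).**
$$
\alpha^*:=\inf\{\alpha\in(0,1/2):\ \text{some $\alpha$-profile has }\tau(C)\le0\}.
$$

For each $\alpha$, this is a convex feasibility problem. To interpret it, consider a residual path of norm $T^{-\alpha}$ whose directions at times $T$ and $e^uT$ have inner product $C(u)$. Condition (1) says that the path always moves along a greedy atom. A zero tail says that the residual decorrelates from its early values fast enough for them to lie in a multiple of $A_1(\mathcal D)$.

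### 2.3 Related Work

We review three lines of work: matching pursuit, shrinkage, and step-size schedules.

For matching pursuit, DeVore and Temlyakov [5] proved the exponent $1/6$. It was improved to $11/62$ [11] and then to $0.182\ldots$ [19]. Examples limiting the exponent to $0.27$ [13] and $0.1898$ [12] were also found, and Klusowski and Siegel [10] closed the gap. We borrow two ideas from these examples: self-similar residual paths, and a target made of two atoms that are never selected. Those examples follow a single run. In contrast, our dictionary must control a continuum of runs.

For shrinkage, Temlyakov [21] obtained exponents approaching $1/4$. Nelson and Temlyakov [16] went beyond $2/7$, and this line of argument gives about $0.305$ as the learning rate tends to zero (see [10]). Statistical analyses of boosting include [3, 14, 23], and Vogt [22] showed that boosting can miss a sparse vector that the Lasso recovers. To our knowledge, no earlier result excludes the rate $m^{-1/2}$ for general step sizes.

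For smooth convex minimization, step-size schedules alone accelerate gradient descent [1, 8]. Our result shows that no such gain in the exponent over small steps is available for boosting. We use two familiar devices from optimization: adding a new orthogonal direction at each step [17], and recovering a convex function from inequalities along a trajectory [20]. The gradient flows below are time-changed versions of infinitesimal forward stagewise regression [6].

## 3 Theoretical Properties

We first give matching lower and upper bounds. We next locate $\alpha^*$. We then state the reduction that handles arbitrary step sizes.

### 3.1 Convergence Rate

**Theorem 1 (Lower Bound for All Step Sizes).** For every $\alpha>\alpha^*$, there is a constant $K$ with the following property. For every $m\ge1$, there are a finite dictionary in a Euclidean space and a target $f$, equal to the average of two atoms, such that every greedy run satisfies
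$$
\min_{k\le m}\|r_k\|\ge m^{-\alpha}/K .
$$

The constant does not depend on $m$. The target has an exact two-term representation, but no choice of coefficients leads the greedy selection to a comparably good fit within $m$ steps.

**Theorem 2 (Upper Bound for Small Step Sizes).** For every $0<\alpha<\alpha^*$, there are $\bar\nu>0$ and $K$ with the following property. For every dictionary and every $f\in A_1(\mathcal D)$, every greedy run with learning rates in $(0,\bar\nu]$ satisfies
$$
\|r_m\|\le K\Big(\sum_{k<m}\nu_k\Big)^{-\alpha}.
$$

**Corollary 3 (Best Rate).** We have $R_m=m^{-\alpha^*+o(1)}$. The learning rates $\nu_k=1/\log(k+3)$ attain this rate uniformly over dictionaries, targets in $A_1(\mathcal D)$, and tie-breaking rules.

Hence, a schedule fixed in advance has the same worst-case exponent as step sizes optimized for each problem.

### 3.2 Value of the Exponent

**Theorem 4 (Explicit Bounds).** We have $0.326\le\alpha^*<0.362$.

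In terms of the mean squared training error, a small learning rate always gives $O(m^{-0.65})$, and no step sizes can guarantee $O(m^{-0.724})$. Refitting gives $O(m^{-1})$. We do not have a closed form for $\alpha^*$.

### 3.3 Reduction to Short Steps

For a norm $G$, let $\partial_G(x)$ denote the subdifferential of $G^2/2$ at $x$. Thus, $p\in\partial_G(x)$ if and only if
$$
\langle p,x\rangle=G(x)^2\quad\text{and}\quad|\langle p,v\rangle|\le G(x)G(v)\ \text{ for all }v. \tag{3}
$$
An *Euler sequence* for $G$ with step lengths $\nu_t>0$ is a sequence $x_{t+1}=x_t-\nu_tp_t$ with $p_t\in\partial_G(x_t)$.

**Theorem 5 (Simulation).** Let $0<\eta\le1/5$ and $\varepsilon>0$. Let $G$ be a norm on a finite-dimensional Euclidean space $V$ with $G\le\eta^2\|\cdot\|$, and let $f\in V$ satisfy $0<\|f\|<1$. Suppose that every Euler sequence from $x_0=f$ with at most $m$ steps, all of length at most $3$, satisfies

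- (a) $\|x_t\|\ge\varepsilon$ for all $t$;
- (b) $|\langle f,x_t\rangle|<G(x_t)$ for all $t$;
- (c) $\langle p_s,x_t\rangle\ge-(1-5\eta)G(x_s)G(x_t)$ for all $s<t$.

Then there is a finite dictionary in a Euclidean space containing $V$ such that $f$ is the average of two atoms and every greedy run satisfies $\min_{k\le m}\|r_k\|\ge\varepsilon/2$.

The dictionary consists mainly of short subgradients, each padded to unit length with its own orthogonal direction. After a long or negative step, the padding forces the same atom to be selected again, until its total coefficient returns to a bounded range. Later atoms remove old padding fast enough that it has no further effect on the selection. Condition (b) keeps the two atoms representing $f$ from being selected.

To prove Theorem 1, we apply Theorem 5 to a direct sum of copies of one gradient flow, running at different speeds. The weights are chosen so that the correlations of the copies with $f$ cancel.

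## 4 Conclusion

We characterized the best worst-case exponent of $L_2$Boosting over all step sizes. It is strictly below $1/2$, and a slowly vanishing learning rate attains it. Our hard designs depend on the horizon and have very large dimension, so the result concerns dimension-free guarantees. Finding hard designs of polynomial size remains open.

## Broader Impact

This work is theoretical, and we foresee no direct societal consequences.

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.

[2] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] P. Bühlmann. Boosting for high-dimensional linear models. *Annals of Statistics*, 34, 2006.

[4] P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: Regression and classification. *Journal of the American Statistical Association*, 98, 2003.

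[5] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

[6] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32, 2004.

[7] J. H. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 29, 2001.

[8] B. Grimmer. Provably faster gradient descent via long steps. *SIAM Journal on Optimization*, 34, 2024.

[9] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.

[10] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[11] S. V. Konyagin and V. N. Temlyakov. Rate of convergence of pure greedy algorithm. *East Journal on Approximations*, 5, 1999.

[12] E. D. Livshitz. Lower bounds for the rate of convergence of greedy algorithms. *Izvestiya: Mathematics*, 73, 2009.

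[13] E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constructive Approximation*, 19, 2003.

[14] Y. Luo, M. Spindler, and J. Kück. High-dimensional $L_2$Boosting: Rate of convergence. arXiv:1602.08927, 2016.

[15] S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41, 1993.

[16] J. L. Nelson and V. N. Temlyakov. Greedy expansions in Hilbert spaces. *Proceedings of the Steklov Institute of Mathematics*, 280, 2013.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] G. Petrova. Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Applied and Computational Harmonic Analysis*, 41, 2016.

[19] A. V. Sil'nichenko. Rate of convergence of greedy algorithms. *Mathematical Notes*, 76, 2004.

[20] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

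[21] V. N. Temlyakov. Greedy expansions in Banach spaces. *Advances in Computational Mathematics*, 26, 2007.

[22] M. Vogt. On the differences between $L_2$Boosting and the Lasso. arXiv:1812.05421, 2018.

[23] T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Annals of Statistics*, 33, 2005.

## A Additional Theoretical Properties

### A.1 Properties of Profiles

For $a>0$, put $S_a(u)=\cosh(u/2)^{-2a}$. This function is positive definite, because
$$
S_a(u-v)=\frac{4^a}{\Gamma(2a)}\int_0^\infty\sigma^{2a-1}\,e^{au-\sigma e^u}\,e^{av-\sigma e^v}\,d\sigma .
$$

**Lemma 6 (Representation).** For every $\alpha$-profile $C$, there is a continuously differentiable curve $U$ on the unit sphere of a Hilbert space with $\langle U(u),U(v)\rangle=C(u-v)$ and $\|U'\|\le\sqrt{\alpha/2}$. In particular, (1) holds everywhere and $C'(0)=0$.

**Lemma 7 (Negative Tail).** For every $\alpha\in(\alpha^*,1/2)$, some $\alpha$-profile has $\tau(C)<0$.

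### A.2 Properties of Gradient Flows

A *flow* for a norm $N$ is a locally Lipschitz curve $v$ on $[0,\infty)$ with $-v'(T)\in\partial_N(v(T))$ almost everywhere. We use the classical fact that, in a Euclidean space, a flow exists from every initial point [2, Theorem 3.1].

The *polygon* of an Euler sequence $(y_k)$ with step lengths $h_k$ is the piecewise linear curve with $y(T_k)=y_k$, where $T_k=\sum_{j<k}h_j$.

**Lemma 8 (Discretization Error).** Suppose that $b\|\cdot\|\le N\le\|\cdot\|$ on a Hilbert space, with $b>0$. Let $v$ be a flow, and let $y$ be an Euler polygon with step lengths at most $h\le1$, both starting from the same unit vector. Then
$$
\|v(T)\|\le e^{-b^2T},\qquad\|y_k\|\le e^{-b^2T_k/2},\qquad\|y(T)-v(T)\|\le2\sqrt h .
$$

**Lemma 9 (Cancelling Flow).** Let $\alpha\in(\alpha^*,1/2)$. There is a norm on some $\mathbb R^d\oplus\mathbb R$ of the form $N(w,u)^2=N_1(w)^2+u^2$, with $b\|\cdot\|\le N\le\|\cdot\|$ for some $b>0$, that has a flow $v$ with the following properties. The initial point $v(0)$ is a unit vector with last coordinate $u_0>0$, and
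$$
\int_0^\infty T^{2\alpha-1}\langle v(0),v(T)\rangle\,dT=0. \tag{4}
$$

## B Proofs

Theorem 4 uses only Lemma 6. It shows that $0<\alpha^*<1/2$, which the other proofs take for granted.

### B.1 Proof of Theorem 1

We may assume $\alpha<1/2$. Take $N$, $v$, $b$, and $u_0$ from Lemma 9, and put $k(T)=\langle v(0),v(T)\rangle$. In this proof, the constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on these objects and $\alpha$.

*Weights.* For fixed $a,c>0$, we have $\int_0^1\sigma^{a-1}e^{-c\sigma T}d\sigma\asymp(1+T)^{-a}$ for $T\ge0$. For $T\ge1$, (4) and Lemma 8 give
$$
\Big|\int_0^1\sigma^{2\alpha-1}k(\sigma T)\,d\sigma\Big|=\Big|\int_1^\infty\sigma^{2\alpha-1}k(\sigma T)\,d\sigma\Big|\le\frac1{b^2T}.
$$
For $T\le1$, the left side is at most $1/(2\alpha)$.

Let $\sigma_j=j/J$ and $\omega_j=\int_{(j-1)/J}^{j/J}\sigma^{2\alpha-1}d\sigma$ for $1\le j\le J$. For continuous $\psi$, the sum $\sum_j\omega_j\psi(\sigma_j,T)$ converges to $\int_0^1\sigma^{2\alpha-1}\psi(\sigma,T)\,d\sigma$ uniformly in $T\in[0,m]$. Hence, we can choose $J$, depending on $m$, so that for all $T\in[0,m]$,
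$$
\sum_j\omega_j\sigma_j^ae^{-c\sigma_jT}\asymp(1+T)^{-2\alpha-a},\qquad\Big|\sum_j\omega_jk(\sigma_jT)\Big|\lesssim(1+T)^{-1}. \tag{5}
$$
Here $(a,c)$ ranges over $(0,4)$, $(1,4)$, $(1,b^2)$, and $(1/2-\alpha,\alpha b^2)$.

*Construction.* Let $V=(\mathbb R^{d+1})^J$. For $0<\eta\le1/5$ and $\beta>0$ to be chosen, define
$$
G(x)^2=\eta^4\sum_j\sigma_jN(x^{(j)})^2,\qquad f^{(j)}=\beta\sqrt{\omega_j}\,v(0).
$$
Then $G\le\eta^2\|\cdot\|$ and $\|f\|^2=\beta^2/(2\alpha)$.

Consider an Euler sequence as in Theorem 5, and put $T=\eta^4\sum_{s<t}\nu_s\le m$. By homogeneity, $y_t^{(j)}=x_t^{(j)}/(\beta\sqrt{\omega_j})$ is an Euler sequence for $N$ from $v(0)$. Its step lengths are $\eta^4\sigma_j\nu_s\le\sigma_j/2$, and its time at index $t$ is $\sigma_jT$.

*Condition (a).* Write $x_t^{(j)}=(w_t^{(j)},u_t^{(j)})$. Since $1-h\ge e^{-2h}$ on $[0,1/2]$, we have
$$
u_t^{(j)}\ge\beta\sqrt{\omega_j}\,u_0e^{-2\sigma_jT}>0.
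$$
By (5), $\|x_t\|\gtrsim\beta(1+T)^{-\alpha}\gtrsim\beta m^{-\alpha}$.

*Condition (c).* Put $B_t^2=\eta^4\sum_j\sigma_j(u_t^{(j)})^2$. The last display, Lemma 8, and (5) give
$$
\eta^4\beta^2(1+T)^{-2\alpha-1}\lesssim B_t^2\le G(x_t)^2\lesssim\eta^4\beta^2(1+T)^{-2\alpha-1}. \tag{6}
$$
Thus, we can fix $\eta$, independently of $m$ and $\beta$, so that $B_t^2\ge10\eta\,G(x_t)^2$. The last coordinates contribute positively to $\langle p_s,x_t\rangle$. By (3) and the Cauchy–Schwarz inequality,
$$
\langle p_s,x_t\rangle\ge-\eta^4\sum_j\sigma_jN_1(w_s^{(j)})N_1(w_t^{(j)})\ge-\sqrt{1-10\eta}\;G(x_s)G(x_t).
$$
This implies (c), since $\sqrt{1-10\eta}\le1-5\eta$.

*Condition (b).* By Lemma 8,
$$
\|y_t^{(j)}-v(\sigma_jT)\|\le2\min\{\sigma_j^{1/2},e^{-b^2\sigma_jT/2}\}\le2\sigma_j^{1/2-\alpha}e^{-\alpha b^2\sigma_jT},
$$
where we took the geometric mean with weights $1-2\alpha$ and $2\alpha$. Hence, (5) gives
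$$
|\langle f,x_t\rangle|=\beta^2\Big|\sum_j\omega_j\langle v(0),y_t^{(j)}\rangle\Big|\lesssim\beta^2(1+T)^{-\alpha-1/2}.
$$
By (6), $G(x_t)\gtrsim\eta^2\beta(1+T)^{-\alpha-1/2}$. A small $\beta$, independent of $m$, therefore gives (b) and $\|f\|<1$. Theorem 5 completes the proof. ∎

### B.2 Proof of Theorem 2

*Approximate profiles.* For $\kappa\ge1$, say that $C$ is *$\kappa$-approximate* if it satisfies Definition 1 with the right side of (1) multiplied by $\kappa$. Then (2) holds with the same factor. We claim that there are $\kappa>1$ and $\tau_0>0$ such that every $\kappa$-approximate $C$ has $\tau(C)\ge\tau_0$.

Otherwise, there are $(1+1/n)$-approximate functions $C_n$ with $\tau(C_n)<1/n$. They are bounded by $1$ and uniformly Lipschitz on compact sets, so a subsequence converges locally uniformly to an even positive definite function $C$ with $C(0)=1$. The integrated form of (1) passes to the limit:
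$$
|e^{\alpha v}C(v)-e^{\alpha u}C(u)|\le\alpha\int_u^ve^{(\alpha-1/2)w}dw\qquad(u<v).
$$
Thus, $C$ is an $\alpha$-profile. By (2), the tails converge, so $\tau(C)\le0$. This contradicts $\alpha<\alpha^*$.

Define $\bar\nu\in(0,1)$ by $(1+\bar\nu)/(1-\bar\nu)=\kappa$.

*From a run to a curve.* We may assume $f\ne0$. Since $|\langle f,r_k\rangle|\le\lambda_k$, the first $m$ steps are also greedy for the finite set $\mathcal D'=\{\pm f,\pm g_0,\dots,\pm g_{m-1}\}$, whose elements have norm at most one. Continue the run forever on $\mathcal D'$ with learning rate $\bar\nu$.

Put $T_k=\sum_{j<k}\nu_j$ and $y(T)=r_k-(T-T_k)\lambda_kg_k$ on $[T_k,T_{k+1})$. On this interval,
$$
\max_{g\in\mathcal D'}|\langle g,y(T)\rangle|\le(1+\bar\nu)\lambda_k,\qquad\ell_0(T)^2:=-\langle y'(T),y(T)\rangle\ge(1-\bar\nu)\lambda_k^2 .
$$
In particular, $\|y\|\le1$ is nonincreasing. For $\epsilon>0$, let $x(T)=e^{-\epsilon T}y(T)$ and
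$$
\ell(T)^2:=-\langle x'(T),x(T)\rangle=e^{-2\epsilon T}\big(\ell_0(T)^2+\epsilon\|y(T)\|^2\big).
$$
The preceding bounds and the Cauchy–Schwarz inequality give
$$
|\langle x'(s),x(t)\rangle|\le\kappa\,\ell(s)\ell(t),\qquad|\langle f,x(t)\rangle|\le\kappa\,\ell(t). \tag{7}
$$

*Averaging over scales.* Let $Z=\int_0^\infty T^{2\alpha-1}\|x(T)\|^2dT\in(0,\infty)$. Integration by parts gives $\int_0^\infty T^{2\alpha}\ell(T)^2dT=\alpha Z$. Define $C$ by
$$
e^{\alpha u}C(u)=\frac1Z\int_0^\infty T^{2\alpha-1}\langle x(e^{-u}T),x(T)\rangle\,dT. \tag{8}
$$
This is the normalized autocorrelation of $w\mapsto e^{\alpha w}x(e^w)$. Hence, $C$ is even and positive definite, with $C(0)=1$. Since $x$ is Lipschitz and decays exponentially, we may differentiate (8) under the integral. By (7) and the Cauchy–Schwarz inequality,
$$
e^{\alpha u}|\alpha C(u)+C'(u)|\le\frac{\kappa e^{-u}}Z\int_0^\infty T^{2\alpha}\ell(e^{-u}T)\ell(T)\,dT\le\kappa\alpha\,e^{(\alpha-1/2)u}.
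$$
Thus, $C$ is $\kappa$-approximate. Letting $u\to\infty$ in (8) and using (7) again, we obtain
$$
\tau_0Z\le\int_0^\infty T^{2\alpha-1}\langle f,x(T)\rangle\,dT\le\frac1{2\alpha}+\kappa\int_1^\infty T^{2\alpha-1}\ell(T)\,dT\le\frac1{2\alpha}+\kappa\sqrt{\frac{\alpha Z}{1-2\alpha}} .
$$
Therefore, $Z\le K_0$ for a constant depending only on $\alpha$. Letting $\epsilon\to0$ gives
$$
\frac{T_m^{2\alpha}}{2\alpha}\|r_m\|^2\le\int_0^{T_m}T^{2\alpha-1}\|y(T)\|^2dT\le K_0 .\qquad∎
$$

### B.3 Proof of Corollary 3

Theorem 1 gives the lower bound. For the upper bound, fix $0<\alpha<\alpha^*$ and choose $k_0$ so that $\nu_k\le\bar\nu$ for $k\ge k_0$. Since all $\nu_k\le1$, we have $\|r_k\|\le1$ and $0\le c_k\le1$. Hence, $r_{k_0}/(1+k_0)\in A_1(\mathcal D)$. Applying Theorem 2 from step $k_0$ gives $\|r_m\|=O((m/\log m)^{-\alpha})$, with a constant depending only on $\alpha$. ∎

### B.4 Proof of Theorem 4

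For the upper bound, let $q=1.382$, $\alpha=1/(2q)<0.362$, and $C(u)=\cosh(\alpha u)^{-q}=S_{q/2}(2\alpha u)$. This function is positive definite, and $e^{\alpha u}C(u)\to0$. With $z=\tanh(\alpha u)$,
$$
\alpha^{-1}e^{u/2}\big(\alpha C(u)+C'(u)\big)=(1+z)^q(1-qz).
$$
The right side has derivative $-q(q+1)z(1+z)^{q-1}$. It increases from $0$ to $1$ on $[-1,0]$, and it decreases to $-2^q(q-1)$ on $[0,1]$. Since $2^q(q-1)<2.61\cdot0.382<1$, condition (1) holds. Thus, $\alpha^*\le\alpha$.

For the lower bound, suppose that an $\alpha$-profile with $\alpha\le0.326$ has $\tau(C)\le0$. By (2),
$$
C(2.2)\le\frac{2\alpha}{1-2\alpha}e^{-1.1}\le\frac{0.652}{0.348}e^{-1.1}<0.624 .
$$
By Lemma 6, the angle between $U(0)$ and $U(2.2)$ is at most $2.2\sqrt{0.163}<0.889$. Hence, $C(2.2)\ge\cos(0.889)>0.63$, a contradiction. ∎

### B.5 Proof of Theorem 5

On $V\oplus Z$, for any Euclidean space $Z$, define
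$$
F(x,z)=\big(G(x)^2+\eta^2\|z\|^2\big)^{1/2}\le\eta\|(x,z)\| .
$$
Call a vector $h$ *feasible* if $\langle h,w\rangle\le F(w)$ for all $w$. Feasible vectors satisfy $\|h\|\le\eta$, and they remain feasible when $Z$ is enlarged. Two atoms are called *distinct* if they are not equal up to sign.

**Step 1: the dictionary.** Fix $\delta\in(0,1)$. Let $W_0=V\oplus\mathbb Re_*$, and define the *target atoms* $f\pm(1-\|f\|^2)^{1/2}e_*$. Their average is $f$.

For $l=0,\dots,m-1$, use compactness of the unit sphere to choose a finite set $H_l\subset W_l$ of feasible vectors with
$$
\max_{h\in H_l}\langle h,w\rangle>(1-\delta)F(w)\qquad\text{for all }w\in W_l\setminus\{0\}.
$$
For each $h\in(1-\delta)^lH_l$, introduce a new unit vector $e$ orthogonal to everything so far. Define the *padded atom* $h+ae$ of layer $l$, where $a=(1-\|h\|^2)^{1/2}$. Let $W_{l+1}$ be spanned by $W_l$ and the new vectors.

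The dictionary $\mathcal D_\delta$ consists of all these atoms and their negatives. Distinct atoms satisfy
$$
|\langle g,g'\rangle|\le\mu:=\max\{\eta^2+2\eta,\ |2\|f\|^2-1|\}<1. \tag{9}
$$

Suppose that $0\ne r_k\in W_k$ with $k<m$. Some atom of layer $k$ has correlation greater than $(1-\delta)^{k+1}F(r_k)$, and no atom of a higher layer does. Hence, $g_k\in W_{k+1}$. By induction, as long as the residuals are nonzero,
$$
\langle g_k,r_k\rangle\ge(1-\delta)^mF(r_k)\qquad(k<m). \tag{10}
$$

**Step 2: passage to a limit.** We show that $\mathcal D_\delta$ has the required property for some $\delta$. Suppose not. Then, for each $\delta$, some greedy run reaches norm below $\varepsilon/2$ within $m$ steps. Stop it at the first such time, and merge consecutive steps that use the same atom up to sign. The result is a greedy run of length $n\le m$ whose consecutive atoms are distinct.

For $k<n-1$, greediness at step $k+1$ and (9) give
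$$
|c_k|-\|r_k\|\le|\langle g_k,r_{k+1}\rangle|\le\langle g_{k+1},r_{k+1}\rangle\le\|r_k\|+\mu|c_k| .
$$
Also, $|c_{n-1}|\le\|r_{n-1}\|+\varepsilon/2$. Thus, all coefficients and residuals are bounded independently of $\delta$.

The vector $e_*$ and the vectors $h,e$ of the selected padded atoms involve at most $2m+1$ dimensions outside $V$. By an isometry fixing $V$, we place them in $V\oplus\mathbb R^{2m+1}$. Along some sequence $\delta\to0$, the length $n$, the types of the selected atoms, and the pattern of their repetitions are constant, and all vectors and coefficients converge.

In the limit, $r_0=f$, $r_{k+1}=r_k-c_kg_k$, and $\|r_n\|\le\varepsilon/2$. Greediness and (10) give
$$
\langle g_k,r_k\rangle\ge F(r_k),\qquad\langle g_k,r_k\rangle\ge|\langle g_j,r_k\rangle|\qquad(j,k<n). \tag{11}
$$
From now on, an atom means one of the limits $\pm g_j$. Inequality (9) still holds. Each padded atom is $h+ae$ with $h$ feasible and $a>0$. The vectors $e$ of distinct padded atoms, together with $e_*$, are orthonormal. We will show that $\|r_n\|\ge\varepsilon$.

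**Step 3: chains.** A *chain* of length $t\le m$ is a sequence $w_0=(f,0)$, $w_{s+1}=w_s-\nu_sF(w_s)d_s$ for $s<t$, where the $d_s=h_s+a_se_s$ are distinct padded atoms and
$$
0<\nu_s\le3,\qquad\langle h_s,w_s\rangle=F(w_s),\qquad\langle d_s,w_{s+1}\rangle\ge-F(w_{s+1}).
$$
Write $w_s=(x_s,z_s)$, $F_s=F(w_s)$, $G_s=G(x_s)$, and $\rho_s=1-\nu_s\eta^2\in(0,1)$. By (3), $F_sh_s\in\partial_F(w_s)$. Hence, $F_sh_s=(p_s,\eta^2z_s)$ for some $p_s\in\partial_G(x_s)$, and
$$
x_{s+1}=x_s-\nu_sp_s,\qquad z_{s+1}=\rho_sz_s-\nu_sF_sa_se_s . \tag{12}
$$
Thus, $(x_s)$ satisfies (a)–(c), and $z_s\in\operatorname{span}(e_0,\dots,e_{s-1})$. Since $\|p_s\|\le\eta^2G_s$ by (3), we also have
$$
G_{s+1}\ge(1-\nu_s\eta^4)G_s,\qquad|\langle p_s,p_j\rangle|\le\eta^4G_sG_j . \tag{13}
$$

*Claim.* At the end $w_t$ of a chain, every atom satisfies $|\langle g,w_t\rangle|\le F_t$. Equality is possible only for a padded atom not used in the chain, or for $\pm d_{t-1}$.

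For a target atom, $|\langle g,w_t\rangle|=|\langle f,x_t\rangle|<F_t$ by (b). For an unused padded atom, $|\langle g,w_t\rangle|=|\langle h,w_t\rangle|\le F_t$. For a used atom $d_s$, (12) gives $\langle e_s,z_t\rangle<0$, so $\langle d_s,w_t\rangle<F_t$. When $t=s+1$, the bound $\langle d_s,w_t\rangle\ge-F_t$ is part of the definition of a chain. It remains to prove the strict bound for $t>s+1$.

Fix $s$. For $s<j\le t$, put
$$
\pi_j=\prod_{s<i<j}\rho_i,\qquad\zeta_j=\eta\pi_j\|z_{s+1}\|,\qquad\tilde F_j=(G_j^2+\zeta_j^2)^{1/2},\qquad P_j=\frac{\langle p_s,x_j\rangle}{F_s}.
$$
By (12), $z_j-\pi_jz_{s+1}$ is orthogonal to both $z_{s+1}$ and $d_s$. Hence, $\tilde F_j\le F_j$, with equality for $j=s+1$. Moreover, $\langle d_s,w_j\rangle=P_j+\pi_jM$ for a number $M$ independent of $j$.

The ratio $G_j/\tilde F_j$ is nondecreasing, because $G_{j+1}\ge\rho_jG_j$ and $\zeta_{j+1}=\rho_j\zeta_j$. The triangle inequality gives $F_{s+1}\le(1+3\eta)F_s$. Therefore,
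$$
\frac{G_j}{\tilde F_j}\ge\frac{G_{s+1}}{F_{s+1}}\ge\frac{1-3\eta^4}{1+3\eta}\cdot\frac{G_s}{F_s}\ge(1-4\eta)\frac{G_s}{F_s}.
$$
For $s<j<t$, let $A_j=\nu_j\eta^2G_sG_j/F_s>0$. The Cauchy–Schwarz inequality and (13) give
$$
\tilde F_{j+1}\ge\frac{G_jG_{j+1}+\zeta_j\zeta_{j+1}}{\tilde F_j}\ge\rho_j\tilde F_j+\nu_j(\eta^2-\eta^4)\frac{G_j^2}{\tilde F_j}\ge\rho_j\tilde F_j+(1-\eta^2)(1-4\eta)A_j .
$$
Condition (c) and (13) give
$$
P_{j+1}=\rho_jP_j+\nu_j\eta^2P_j-\nu_j\frac{\langle p_s,p_j\rangle}{F_s}\ge\rho_jP_j-(1-5\eta+\eta^2)A_j .
$$
We have $(1-\eta^2)(1-4\eta)-(1-5\eta+\eta^2)=\eta-2\eta^2+4\eta^3>0$. Thus, $L_j=\tilde F_j+\langle d_s,w_j\rangle$ satisfies $L_{j+1}>\rho_jL_j$. Since $L_{s+1}\ge0$, we obtain $F_t+\langle d_s,w_t\rangle\ge L_t>0$. This proves the claim.

**Step 4: the run follows chains.** We show by induction that, for $k<n$, the residual $r_k$ is the end of a chain of length at most $k$. This holds for $k=0$.

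Suppose that $r_k=w_t$ is such an end. By (11) and the claim, $g_k$ is either an unused padded atom with $\langle g_k,w_t\rangle=F_t$, or it is $\pm d_{t-1}$. In the first case, put $(w,d)=(w_t,g_k)$. In the second, put $(w,d)=(w_{t-1},d_{t-1})$. In both cases, $w$ is the end of a chain of length at most $k$ that does not use $d$, and
$$
\langle d,w\rangle=F(w),\qquad r_{k+1}=w-cd\quad\text{for some }c\in\mathbb R. \tag{14}
$$

Suppose that $k+1<n$. The function
$$
c'\mapsto F(w-c'd)+\langle d,w-c'd\rangle
$$
equals $2F(w)$ at zero and decreases at rate at least $1-\eta$. It therefore has a unique zero $c^*\in(0,3F(w)]$. For every $c'\in[0,c^*]$, the point $w-c'd$ is the end of a chain of length at most $k+1$.

At $c'=0$ and $c'=c^*$, the absolute correlation of $d$ with $w-c'd$ equals $F(w-c'd)$. By the claim, no atom has a larger one. As $c'$ leaves $[0,c^*]$ on either side, the absolute correlation of $d$ grows at rate $1$. By (9), that of any distinct atom grows at rate at most $\mu<1$. Since $g_{k+1}$ is distinct from $d$, (11) forces $c\in[0,c^*]$. This completes the induction.

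Finally, apply (14) with $k=n-1$. The point of the line $w+\mathbb Rd$ closest to the origin is $w-F(w)d$. As in (12), its component in $V$ is obtained from that of $w$ by an Euler step of length $1$. Condition (a) gives $\|r_n\|\ge\varepsilon$, a contradiction. ∎

### B.6 Proof of Lemma 6

Apply (1) at $-u$ and use evenness. For almost every $u>0$, this gives
$$
(1-C)'(u)\le\alpha(e^{u/2}-1)+\alpha(1-C(u)).
$$
By Grönwall's inequality, $1-C(u)\le\alpha u^2/4+O(u^3)$ as $u\downarrow0$. By Bochner's theorem, $C(u)=\int\cos(\xi u)\,P(d\xi)$ for a probability measure $P$. Fatou's lemma yields $\int\xi^2P(d\xi)\le\alpha/2$. Let $U(u)$ be the function $\xi\mapsto(\cos\xi u,\sin\xi u)$ in $L^2(P;\mathbb R^2)$. It has the stated properties by dominated convergence. ∎

### B.7 Proof of Lemma 7

Choose $\alpha_0<\alpha$ and an $\alpha_0$-profile $C_0$ with $\tau(C_0)\le0$. Put $a=\alpha-\alpha_0$ and $C_1=C_0S_a$, which is positive definite. We have $aS_a+S_a'=aS_ae^{-u/2}/\cosh(u/2)$. Hence,
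$$
|\alpha C_1+C_1'|\le|\alpha_0C_0+C_0'|\,S_a+|aS_a+S_a'|\le\alpha e^{-u/2}S_a(u).
$$
Thus, $C_1$ is an $\alpha$-profile with tail $4^a\tau(C_0)\le0$. Moreover, $S_a(u)\le1-c\min\{u^2,1\}$ for some $c>0$. We use this slack to make the tail negative.

Let $\varphi_s$ be the centered Gaussian density with variance $s$, and put
$$
Q_s=\varphi_s-\frac\alpha2\,\varphi_s*e^{-\alpha|\cdot|}.
$$
Its Fourier transform is $e^{-s\xi^2/2}\xi^2/(\alpha^2+\xi^2)\ge0$, so $Q_s$ is smooth, even, and positive definite. The ratio $-Q_s''(0)/Q_s(0)$ is the normalized second moment of this transform. It is continuous in $s$, tends to $\infty$ as $s\to0$, and tends to $0$ as $s\to\infty$. Choose $s$ so that it equals $\alpha/2$, and let $Q=Q_s/Q_s(0)$.

As $u\to\infty$, we have $e^{\alpha u}Q_s(u)\to-\frac\alpha2\int e^{\alpha w}\varphi_s(w)\,dw<0$. Also,
$$
\alpha Q_s(u)+Q_s'(u)=\alpha\varphi_s(u)+\varphi_s'(u)-\alpha^2\int_u^\infty e^{\alpha(u-w)}\varphi_s(w)\,dw
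$$
is bounded and decays faster than any exponential as $u\to+\infty$. Hence, $\psi(u)=\alpha^{-1}e^{u/2}(\alpha Q(u)+Q'(u))$ is smooth and bounded. It satisfies $\psi(0)=1$ and $\psi'(0)=1/2+Q''(0)/\alpha=0$. Therefore, $|\psi(u)|\le1+M\min\{u^2,1\}$ for some $M$.

For small $t>0$, we have $(1-t)S_a+t|\psi|\le1$. Then $(1-t)C_1+tQ$ is an $\alpha$-profile with a negative tail. ∎

### B.8 Proof of Lemma 8

By (3), every $p\in\partial_N(y)$ satisfies $\|p\|\le N(y)$. Hence,
$$
(\|v\|^2)'=-2N(v)^2,\qquad\|y_{k+1}\|^2\le\|y_k\|^2-h_kN(y_k)^2 .
$$
These give the two decay bounds. They also give $\int\|v'\|^2\le1/2$ and $\int\|y'\|^2\le1$. During step $k$, monotonicity of the subdifferential gives $\langle y'-v',y_k-v\rangle\le0$. Therefore,
$$
\tfrac12(\|y-v\|^2)'\le\langle y'-v',y-y_k\rangle\le h\,\|y'\|\,(\|y'\|+\|v'\|).
$$
The integral of the right side is at most $2h$. ∎

### B.9 Proof of Lemma 9

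For a flow $v$, let $I(v)$ denote the integral in (4).

*A flow with $I<0$.* Take $C$ from Lemma 7 and $U$ from Lemma 6. Put $X(t)=t^{-\alpha}U(\log t)$ and $\lambda(t)=\sqrt\alpha\,t^{-\alpha-1/2}$. Then
$$
\langle-X'(s),X(t)\rangle=s^{-\alpha-1}t^{-\alpha}\,(\alpha C+C')(\log(t/s)).
$$
By (1), its absolute value is at most $\lambda(s)\lambda(t)$. It equals $\lambda(t)^2$ when $s=t$. Define the seminorm
$$
N_0(w)=\sup_{s\ge1}\frac{|\langle X'(s),w\rangle|}{\lambda(s)}.
$$
It is bounded because $\|X'(s)\|/\lambda(s)=O(s^{-1/2})$. For $t\ge1$, we have $N_0(X(t))=\lambda(t)$. By (3), which also holds for seminorms, $-X'(t)\in\partial_{N_0}(X(t))$.

Hence, for $\epsilon>0$, the curve $v(T)=e^{-\epsilon T}X(1+T)$ is a flow from a unit vector for the norm $N_1=(N_0^2+\epsilon\|\cdot\|^2)^{1/2}$. As $T\to\infty$,
$$
T^{2\alpha-1}\langle X(1),X(1+T)\rangle=(\tau(C)+o(1))/T .
$$
Since $\tau(C)<0$, we have $I(v)<0$ for small $\epsilon$. Multiplying $N_1$ by a positive constant only rescales time and preserves the sign of $I$. We may thus assume $b\|\cdot\|\le N_1\le\|\cdot\|$ with $b>0$.

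*Reduction to finite dimension.* Take an Euler sequence for $N_1$ from $v(0)$ with step length $h\le1$, and stop it once its time reaches $L$. Its iterates span a finite-dimensional space, which also contains the subgradients used. Hence, it is also an Euler sequence for the restriction of $N_1$ to this space.

Let $\tilde v$ be a flow for the restriction from $v(0)$. Two applications of Lemma 8 give $\|\tilde v-v\|\le4\sqrt h$ on $[0,L]$. Both flows have norm at most $e^{-b^2T}$ for all $T$. Choosing $L$ large and then $h$ small gives $I(\tilde v)<0$.

*Exact cancellation.* Choose $u_0>0$ with $u_0^2\,\Gamma(2\alpha)=-I(\tilde v)$. The curve $(\tilde v(T),u_0e^{-T})$ is a flow for $N(w,u)^2=N_1(w)^2+u^2$, and it satisfies (4). Dividing it by its initial norm completes the proof. ∎
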